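# The Complexity of Computing Short Semidiscrete Decompositions

Claude

*Autonomous unpublished manuscript*

We study how many terms an efficient algorithm must waste when it computes a semidiscrete decomposition (SDD) of an $N\times N$ matrix $A$. Call an SDD *stable* if the squared Frobenius norms of its terms sum to at most $\|A\|_F^2$. The greedy SDD algorithm always produces a stable SDD. Allowing any fixed increase in the relative error, a stable SDD with $O(\log^2N)$ times the optimal number of terms can be computed in polynomial time. We prove that, for stable output, no constant factor is attainable unless P = NP, and the exponent 2 cannot be lowered unless NP has quasi-polynomial algorithms. This holds even if $A$ has a stable SDD with 1% error and only $\operatorname{rank}A$ terms, while the output is allowed 99% error. Under the Gap Exponential Time Hypothesis, the $O(\log^2N)$ ratio of an SVD-initialized greedy step cannot be improved to $o(\log^2N)$. For unrestricted SDDs at inverse-polynomial accuracy, the best factor is $\log N$, up to factors of $\log\log N$, assuming subexponential hardness of learning with errors.

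Categories and Subject Descriptors: G.1.2 [**Numerical Analysis**]: Approximation; F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems

Additional Key Words and Phrases: Semidiscrete Decomposition, Singular Value Decomposition, Hardness of Approximation, Compression

## 1. INTRODUCTION

The SDD compresses a matrix into a few scaled outer products whose vectors have entries in $\mathcal S=\{-1,0,1\}$. It is due to O'Leary and Peleg [1983], and Kolda and O'Leary [2000] analyzed and implemented a greedy algorithm for it. Close relatives are now used to compress neural networks [Chen et al. 2023; Neal Riasanovsky and El Kazdadi 2024].

Storage is proportional to the number of terms. The basic computational question is therefore whether a short SDD can be found when one exists. Our main result, Theorem 3, answers this for all algorithms with stable output, including the greedy method with any starting vectors and any inner solver. Unless NP has quasi-polynomial algorithms, such an algorithm must sometimes use $(\log N)^{2-\alpha}$ times too many terms, for every fixed $\alpha>0$. Discretizing the singular value decomposition (SVD) attains the exponent 2.

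We know of no earlier result that determines how well the number of terms can be approximated. Kueng and Tropp [2019] recover exact sign factorizations under an independence condition. For a single term, the logarithmic loss relative to the SVD is well understood [Bollobás and Nikiforov 2004; Bilu and Linial 2006; Lev 2014], but this does not limit how well the discrete optimum can be computed. Indeed, the unnormalized problem has a constant-factor algorithm [Alon and Naor 2006]. For a related ratio objective, Bhaskara et al. [2011] exclude an approximation scheme unless P = NP, and exclude constant factors under an average-case hypothesis.

Hardness of a single term would not settle our question, since one term may carry a negligible part of the matrix. We instead hide an entire orthogonal basis of nearly discrete singular vectors in a matrix that can be written down without knowing any of them.

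Definitions and upper bounds are in §2, and two tools are developed in §3. The main theorem is proved in §4. We treat a single greedy step in §5 and unrestricted SDDs in §6.

## 2. THE SDD

A $K$-term SDD has the form
$$A_K=\sum_{i=1}^K d_ix_iy_i^T,\qquad x_i\in\mathcal S^m,\quad y_i\in\mathcal S^n,\quad d_i>0 .$$
Its *relative error* as an approximation to $A\ne0$ is $\|A-A_K\|_F/\|A\|_F$. Unmarked vector norms are Euclidean, and $c$ denotes a positive constant that may change between occurrences. The largest decrease in $\|A\|_F^2$ obtainable by subtracting one term is
$$\tau(A)=\max\ \frac{(x^TAy)^2}{\|x\|^2\|y\|^2}\quad\text{s.t. } 0\ne x\in\mathcal S^m,\ 0\ne y\in\mathcal S^n. \tag{1}$$

### 2.1 Stability

Kolda and O'Leary call $\hat d_i=d_i\|x_i\|\|y_i\|$ the *SDD values*. Put
$$\kappa=\frac{\sum_i\hat d_i^{\,2}}{\|A\|_F^2}.$$
Independent, unbiased relative errors of standard deviation $u$ in the weights perturb $A_K$ by $u\sqrt\kappa\,\|A\|_F$ in root mean square. The SDD is *stable* if $\kappa\le1$. If each $d_i$ is optimal for the residual from which its term is subtracted, then $\hat d_i^{\,2}$ is the decrease in the squared residual norm. Hence every greedy SDD is stable.

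LEMMA 1. *A $K$-term SDD with relative error at most $\theta<1$ satisfies*
$$K\kappa\,\tau(A)\ge(1-\theta)^2\|A\|_F^2 .$$

PROOF. By the Cauchy–Schwarz inequality,
$$(1-\theta)\|A\|_F^2\le\langle A,A_K\rangle\le\sqrt{\tau(A)}\sum_i\hat d_i\le\sqrt{\tau(A)K\kappa}\,\|A\|_F.\qquad\square$$

### 2.2 Upper Bounds

The results of this subsection follow from known ideas. We ignore rounding errors in the SVD, which can be made exponentially small in polynomial time. Let $\gamma_n=1+\frac14\ln n$.

LEMMA 2. *[cf. Lev 2014] Every $v\in\mathbb R^n$ can be written as $\sum_{j=1}^nc_jx_j/\|x_j\|$, where $x_j\in\mathcal S^n$, $c_j\ge0$, and $\sum c_j\le\sqrt{\gamma_n}\|v\|$. For some $j$, $x_j^Tv/\|x_j\|\ge\|v\|/\sqrt{\gamma_n}$.*

PROOF. Let $a_1\ge\dots\ge a_n$ be the sorted magnitudes of the entries, and let $a_{n+1}=0$. Let $x_j$ hold the signs of the $j$ largest entries, with $\operatorname{sign}0=1$. Take $c_j=\sqrt j\,(a_j-a_{j+1})$. Then $\sum c_j=\sum a_j(\sqrt j-\sqrt{j-1})$. Since $(\sqrt j-\sqrt{j-1})^2\le\int_{j-1}^j dt/(4t)$ for $j\ge2$, Cauchy–Schwarz gives the first claim. For the second, take the inner product of the expansion with $v$. □

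THEOREM 1. *Let $y\in\mathcal S^n$ make the smallest angle with a leading right singular vector of $A$, as in the SVD initialization of Kolda and O'Leary. Let $x$ be optimal for this $y$. Then the objective in (1) is at least $\tau(A)/(\gamma_m\gamma_n)$.*

PROOF. Lemma 2 gives $\|Ay\|/\|y\|\ge\|A\|_2/\sqrt{\gamma_n}$. Apply it again to $Ay$, and use $\tau(A)\le\|A\|_2^2$. □

THEOREM 2. *Suppose $A$ has a $k$-term SDD with relative error $\theta$, and let $0<\epsilon\le1$. Given $A$, $k$, and $\epsilon$, a stable SDD with $K=\lceil k\gamma_m\gamma_n/\epsilon^2\rceil$ terms and relative error at most $\sqrt{\theta^2+\epsilon^2}$ can be computed in time polynomial in the input size and $K$.*

PROOF. We use Maurey's sampling argument [Pisier 1981]. The rank-$k$ truncated SVD $B$ has relative error at most $\theta$. Expand its singular vectors by Lemma 2. This gives $B=\sum c_jZ_j$, where each $Z_j$ is an SDD term of Frobenius norm one and
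$$S=\sum c_j\le\sqrt{k\gamma_m\gamma_n}\,\|A\|_F .$$
Draw $K$ terms independently with probabilities $c_j/S$, and give each the weight $S/K$. The sum has mean $B$, so its expected squared error is at most $\|A-B\|_F^2+S^2/K$. Moreover, $\sum\hat d_i^{\,2}=S^2/K\le\epsilon^2\|A\|_F^2$. The method of conditional expectations makes the choice deterministic. □

## 3. SUBSPACES FAR FROM DISCRETE VECTORS

A vector $w\in\mathbb R^{U\times\Sigma}$ consists of *blocks* $w_u\in\mathbb R^\Sigma$. Call it *thin* if each block has at most one nonzero. Its *thin part* keeps one largest entry of each block and has squared norm
$$\operatorname{peak}(w)=\sum_{u\in U}\|w_u\|_\infty^2 .$$

We encode constraints by a subspace and then apply one linear map to every block. This plan follows Briët et al. [2017]; see also Bhattiprolu [2026]. Here the two steps must preserve both orthogonality and discreteness.

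### 3.1 Tensor Powers

We regard a vector in $(\mathbb R^{U\times\Sigma})^{\otimes r}$ as having blocks indexed by $U^r$ and positions indexed by $\Sigma^r$. The next proof exploits the sparsity of low-degree polynomials in a sparse matrix, as do the decay estimates of Demko et al. [1984].

LEMMA 3. *Let $|\Sigma|=q$, and let $C$ be a matrix with columns indexed by $U\times\Sigma$ and $\|C\|_2\le1$. Suppose that each block row of $C^TC$ has at most $D$ nonzero blocks. Suppose also that $\|Ch\|^2\ge\delta\|h\|^2$ for all thin $h$, where $0<\delta\le1$. Then every $v\in(\ker C)^{\otimes r}$ satisfies*
$$\operatorname{peak}(v)\le\exp\Big(-\frac{c\,\delta^2r}{\ln(2/\delta)}\Big)\|v\|^2,$$
*where $c>0$ depends only on $D$ and $q$.*

PROOF. Write $0\ne w\in\mathbb R^{U\times\Sigma}$ as $h+e$, with $h$ its thin part. Then
$$\delta\|w\|^2\le\|Ch\|^2+\|e\|^2\le2\|Cw\|^2+3\|e\|^2 .$$
Draw $(u,\ell)$ with probability $w(u,\ell)^2/\|w\|^2$. Every distribution $p$ satisfies $1-\max p\le H(p)$, where $H$ is entropy in nats. Therefore
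$$\delta\|w\|^2\le2\|Cw\|^2+3\|w\|^2H(\ell\mid u). \tag{2}$$

Let $M_i$ act as $C^TC$ on the $i$th tensor factor, and let $M=\frac1r\sum M_i$. Thus $0\preceq M\preceq I$. Suppose that a tensor $g\ne0$ has at most $e^{\delta r/6}$ nonzeros per block. Draw $(u,\ell)\in U^r\times\Sigma^r$ in proportion to $g^2$, and let $\ell_{-i}$ omit the $i$th coordinate. By the chain rule,
$$\sum_iH(\ell_i\mid u,\ell_{-i})\le H(\ell\mid u)\le\delta r/6 .$$
Sum (2) over the fibers of $g$ in direction $i$, and average over $i$. The result is $g^TMg\ge\frac\delta4\|g\|^2$. Consequently
$$\|(I-M)g\|^2\le g^T(I-M)g\le(1-\delta/4)\|g\|^2. \tag{3}$$

Now let $h$ be the thin part of $v$, and let $d=\lfloor ar\rfloor$ with $0<a\le1$. The $M_i$ commute, and each multiplies the maximum number of nonzeros per block by at most $Dq$. For $j\le d$, each block of $(I-M)^jh$ therefore has at most
$$\binom{r+d}{d}(Dq)^d\le(2eDq/a)^{ar}$$
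nonzeros. This is at most $e^{\delta r/6}$ if $a=c\delta/\ln(2/\delta)$ with $c$ small. Hence (3) applies $d+1$ times. Since $Mv=0$,
$$\|h\|^2=v^Th=v^T(I-M)^{d+1}h\le(1-\delta/4)^{(d+1)/2}\|v\|\|h\| .$$
Thus $\operatorname{peak}(v)\le e^{-a\delta r/4}\|v\|^2$. □

### 3.2 Mixing Scales

The next map stacks hashing matrices of the kind used by Charikar et al. [2002], at $L$ different widths. A coordinate vector stays discrete. A vector with no large entry is spread evenly over $L$ different magnitudes.

LEMMA 4. *Given $\Sigma$ and an integer $L\ge1$, one can construct in time $(2^L|\Sigma|)^{O(1)}$ a matrix $G$ with columns indexed by $\Sigma$ such that:*

*(a) The entries of $G$ lie in $\mathcal S$, and $G^TG$ is a positive multiple of $I$.*

*(b) Suppose $\operatorname{peak}(v)\le4^{-L}\|v\|^2$ throughout a subspace $V\subseteq\mathbb R^{U\times\Sigma}$. Then the orthogonal projector $A$ onto $(I\otimes G)V$ has $\tau(A)\le(98/L)^2$.*

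PROOF. Embed $\Sigma$ in the smallest binary field with at least $\max(|\Sigma|,2^{2L+1})$ elements. Let $F$ be the number of polynomials $p$ of degree at most three over this field. The values of a random such polynomial are uniform and four-wise independent.

For $1\le j\le L$, the matrix $G_j$ has one row for each pair $(p,s)$ with $s\in\{0,1\}^{2j}$. Its entry in column $\ell$ is zero unless $p(\ell)$ begins with the bits $s$. In that case the entry is $\pm1$, according to the last bit of $p(\ell)$. Then $G_j^TG_j=FI$. Stacking the $G_j$ gives $G^TG=FL\,I$, which proves (a).

For $b\in\mathbb R^\Sigma$, put $\mu(b)^2=\|b\|^2+4^L\|b\|_\infty^2$. Since $G_j$ has $F4^j$ rows, $\|G_jb\|_1\le F2^j\mu(b)$. Four-wise independence gives
$$\|G_jb\|_4^4\le F\big(\|b\|_4^4+3\cdot4^{-j}\|b\|^4\big)\le3F4^{-j}\mu(b)^4 .$$
Let $x\ne0$ have entries in $\mathcal S$, and put $\theta_j=2^j\sqrt F/\|x\|$. The contribution of $G_j$ to $|x^TGb|$ is at most $\|G_jb\|_1$. By Hölder's inequality it is also at most $\|x\|^{3/2}\|G_jb\|_4$. Summing two geometric series,
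$$|x^TGb|\le\sqrt F\,\|x\|\,\mu(b)\sum_j\min\big(\theta_j,\,3^{1/4}\theta_j^{-1/2}\big)\le7\sqrt F\,\|x\|\,\mu(b).$$

For $v\in V$ we have $\sum_u\mu(v_u)^2\le2\|v\|^2$. Apply the last estimate to each block and use Cauchy–Schwarz. For every $x$ with entries in $\mathcal S$,
$$|x^T(I\otimes G)v|\le\sqrt{98F}\,\|x\|\|v\|=\sqrt{98/L}\,\|x\|\,\|(I\otimes G)v\| .$$
Thus $\|Ax\|^2\le(98/L)\|x\|^2$. Since $x^TAy=(Ax)^T(Ay)$, part (b) follows. □

## 4. HARDNESS OF THE STABLE SDD

An *expander* will mean a regular multigraph of a fixed degree $d_0$ with edge expansion at least one. Expanders of every order can be constructed in polynomial time. Their Laplacians have a spectral gap bounded below by an absolute constant [Hoory et al. 2006].

### 4.1 Parity Systems

A *parity system* is a list of equations $z_{i_1}z_{i_2}z_{i_3}z_{i_4}=b$, with unknowns and right-hand sides in $\{\pm1\}$, in which every unknown occurs equally often. Equations and indices may repeat, and occurrences are counted with multiplicity. The *defect* is the smallest fraction of equations violated by an assignment.

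We use the following theorem of Håstad [2001]. For fixed $0<\eta\le1/6$, a Boolean formula can be converted in polynomial time into linear equations modulo 2, each with three unknowns. If the formula is satisfiable, some assignment violates a fraction at most $\eta$ of them. Otherwise, every assignment violates at least one third. We widen this gap by tensoring, an idea used by Khot and Ponnuswami [2006].

LEMMA 5. *Fix $0<\eta\le1/6$. Given $t\ge1$ and a formula of size $s$, one can construct in time $s^{O(t)}$ a parity system whose number of unknowns is a power of two exceeding any prescribed constant. Its defect is at most $\eta^t$ if the formula is satisfiable, and at least $c\,12^{-t}$ otherwise. Here $c$ is absolute.*

PROOF. Write Håstad's system as $Pz=0$ over $\mathbb F_2$, with an extra coordinate $z_0$ fixed to 1. Each row of $P$ has at most four nonzeros. By repeating rows, we may assume that their number is large.

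Consider $P^{\otimes t}Z=0$, with $Z_{0\cdots0}$ fixed to 1. In the satisfiable case, $Z=z^{\otimes t}$ violates a fraction at most $\eta^t$. In the other case, apply $P$ to the first index of any $Z$. At least one third of the resulting slices have corner entry 1. By induction, a fraction at least $3^{-t}$ of the equations is violated.

The following steps preserve the minimum number of violated equations. Together they multiply the number of equations by a factor between 1 and $O(4^t)$.

(1) Using new unknowns for partial sums, split each equation into at most $4^t$ equations with at most three unknowns.

(2) Pass to multiplicative notation. Pad each equation to length four with copies of a new unknown $z_*$. Negating all unknowns now changes nothing, so $z_*=1$ may be assumed.

(3) Append copies of $z_*^4=1$ until the number of equations is a power of two.

(4) Give each occurrence its own unknown, and place an expander on the copies of each old unknown. For each directed edge $(i,j)$, add $z_iz_iz_iz_j=1$.

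In step (4), resetting all copies to their majority value cannot increase the number of violations, by edge expansion [Papadimitriou and Yannakakis 1991]. Every unknown now occurs $1+4d_0$ times. □

### 4.2 From One Solution to a Basis

The next construction turns one good assignment into an orthogonal basis of good assignments. It does not need to know the assignment.

LEMMA 6. *Suppose a parity system has $n$ unknowns and defect $\delta$, where $n$ is a sufficiently large power of two. In polynomial time one can construct a parity system, with unknowns indexed by a set $\Gamma$, such that:*

*(a) $\mathbb R^\Gamma$ has an orthogonal basis of sign vectors that all violate the same equations, and these form a fraction at most $\delta$.*

*(b) The defect is at least $\delta/40$.*

*(c) If $g_1,g_2$ index the first two unknowns of a random equation, then $\operatorname{Var}f\le\mathbb E\,(f(g_1)-f(g_2))^2$ for all $f:\Gamma\to\mathbb R$.*

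PROOF. Add the trivial equations $z_iz_jz_iz_j=1$ for all ordered pairs $(i,j)$. Repeat equations evenly so that the trivial ones form half of the list. The defect becomes $\delta/2$.

Identify the indices with the field $\mathbb F$ of order $n$. On $X=\mathbb F^{12}$ define
$$\phi(a)=a_1a_2+a_3a_4+\dots+a_{11}a_{12},\qquad \beta(h,h')=\phi(h+h')+\phi(h)+\phi(h').$$
The bilinear form $\beta$ is nondegenerate. Let $\Gamma=\mathbb F\times X$. Replace each equation $z_{i_1}z_{i_2}z_{i_3}z_{i_4}=b$ by all the equations
$$y(i_1,a)\,y(i_2,a+h)\,y(i_3,a+h')\,y(i_4,a+h+h')=b \tag{4}$$
with $a,h,h'\in X$, $h\ne0$, and $\beta(h,h')=\sigma$, where $\sigma=i_1+i_2+i_3+i_4$. Each $h\ne0$ admits exactly $|X|/n$ values of $h'$. Thus all equations have equally many replacements, and all new unknowns occur equally often.

*Part (a).* Let $\psi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. For $\omega=(\theta,\xi)\in\mathbb F\times X$, put
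$$\chi_\omega(i,a)=\psi\big(\theta(i+\phi(a))+\xi\cdot a\big).$$
After the bijection $(i,a)\mapsto(i+\phi(a),a)$, these are the characters of $\mathbb F^{13}$. They therefore form an orthogonal basis.

The four points of $X$ in (4) sum to zero, and their $\phi$-values sum to $\beta(h,h')=\sigma$. Hence the product of the four corresponding values of $\chi_\omega$ is 1. If $z$ is an optimal assignment, the vectors $y_\omega(i,a)=z_i\chi_\omega(i,a)$ prove (a).

*Part (b).* We adapt the Fourier analysis of linearity testing [Bellare et al. 1996]. Given any sign vector $y$, put
$$\hat y_i(\omega)=\mathbb E_a\,y(i,a)\chi_\omega(i,a).$$
Parseval's identity, applied for each $\theta$, gives $\sum_\omega\hat y_i(\omega)^2=n$. Call a coefficient *large* if its magnitude is at least $n^{-2}$. For each $i$, at most $n^5$ are large.

Distinct functions $\chi_\omega(i,\cdot)$ have mean product 0 if their values of $\theta$ agree. Otherwise the mean product is $\pm n^{-6}$, since each of the six coordinate pairs contributes a factor $\pm1/n$. The Gram matrix of the functions with large coefficients thus has norm at most $1+1/n$. It follows that
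$$\sum_{\omega\text{ large}}\hat y_i(\omega)^2\le1+1/n. \tag{5}$$

Let $\omega_i$ maximize $|\hat y_i(\omega)|$, and set $z_i=\operatorname{sign}\hat y_i(\omega_i)$. Fix an equation violated by $z$. Let $B$ be the mean, over its replacements, of $b$ times the left side of (4).

Express the condition on $h'$ through the identity $n\mathbf 1[\beta=\sigma]=\sum_\theta\psi(\theta(\beta+\sigma))$. Including $h=0$ changes the mean by $O(n/|X|)$. Fourier expansion on $X$ then gives
$$B=\sum_\omega b\prod_{j=1}^4\hat y_{i_j}(\omega)+O(1/n).$$

By Cauchy–Schwarz, the terms with a factor that is not large contribute at most $4n^{-2}\cdot n$. Consider a remaining term with positive value $T$. Because $z$ violates the equation, $\omega\ne\omega_{i_j}$ for some $j$. By (5), the square of that factor is at most $(1+1/n)/2$. The other factors have magnitude at most one. The arithmetic–geometric mean inequality now yields
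$$T=\sqrt T\sqrt T\le\Big(\frac{1+1/n}2\Big)^{1/4}\cdot\frac14\sum_{j=1}^4\hat y_{i_j}(\omega)^2 .$$
Summing and using (5), we get $B\le2^{-1/4}+O(1/n)\le0.9$. So at least $1/20$ of the replacements are violated. Since $z$ violates a fraction at least $\delta/2$, part (b) follows.

*Part (c).* On the half of the list that comes from trivial equations, $(g_1,g_2)$ is uniform among pairs with different $X$-components. Normalize $f$ to have mean zero, and let $f_0(a)=\mathbb E_if(i,a)$. On this half,
$$\mathbb E\,f(g_1)f(g_2)=-\frac{\mathbb E f_0^2}{|X|-1}\le0 .$$
The mean squared difference there is therefore at least $2\operatorname{Var}f$. □

### 4.3 The Subspace

Let $U$ be the list of equations from Lemma 6, and let $\Sigma=\{1,2,3,4\}$. For $u\in U$, consider the eight vectors in $\{\pm1\}^4$ whose entries multiply to the right-hand side of $u$. They have the form $\pm s_{u,\ell}$, $\ell\in\Sigma$, with the $s_{u,\ell}$ mutually orthogonal.

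For $y\in\mathbb R^\Gamma$, let $y|_u\in\mathbb R^4$ list the entries that occur in $u$. Define
$$(Wy)(u,\ell)=\tfrac14s_{u,\ell}^T\,y|_u,\qquad V=\operatorname{range}W .$$
Since all unknowns occur equally often, $W^TW$ is a multiple of $I$. If $y$ is a sign vector, every block of $Wy$ has norm one. The block is a signed coordinate vector whenever $y$ satisfies $u$.

LEMMA 7. *Suppose the system from Lemma 6 has defect at least $\delta>0$. Then $V=\ker C$ for a matrix $C$ that satisfies the hypotheses of Lemma 3, with $D=O(1)$ and with $c\delta$ in place of $\delta$.*

PROOF. For $w\in\mathbb R^{U\times\Sigma}$, put $\tilde w_u=\sum_\ell w(u,\ell)s_{u,\ell}$. This assigns a value to each occurrence of an unknown, and $\|\tilde w\|=2\|w\|$. We have $w=Wy$ exactly when $\tilde w_u=y|_u$ for all $u$.

Place an expander on the occurrences of each unknown. Let $Cw$ list the differences of $\tilde w$ across the edges, scaled by a constant so that $\|C\|_2\le1$. Then $\ker C=V$ and $D\le4d_0+1$. The spectral gap gives $\|Cw\|\ge c\operatorname{dist}(w,V)$. It remains to bound the distance from a thin vector to $V$.

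A thin $h\ne0$ has $\tilde h_u=a_us_u$, where $a_u\ge0$ and $s_u$ is one of the eight vectors above. Normalize so that $\mathbb E_ua_u^2=1$. For any real $y$, let $\Delta=\|h-Wy\|/\|h\|$. This is the root mean square of the entries of $y|_u-a_us_u$, over all $u$.

The four entries of $a_us_u$ have equal magnitude. Hence Lemma 6(c), applied to $|y|$, gives $\operatorname{Var}|y|=O(\Delta^2)$. Let $\bar a$ be the mean of $|y|$, and let $y'=\operatorname{sign}y$. By the triangle inequality,
$$\bar a\ge1-O(\Delta),\qquad\mathbb E_u\big\|\bar a\,y'|_u-a_us_u\big\|^2=O(\Delta^2).$$
If $y'$ violates $u$, then $y'|_u$ and $s_u$ differ in some sign, and the squared norm is at least $\bar a^2$. Thus $\delta\bar a^2=O(\Delta^2)$, which implies $\Delta^2\ge c\delta$. □

### 4.4 The Main Result

THEOREM 3. *Fix $0<\epsilon<1$ and $0<\alpha<2$. For a rational $N\times N$ orthogonal projector $A$ of rank $k$, consider the two cases*

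*(Y) $A$ has a stable $k$-term SDD with relative error at most $\epsilon$;*

*(N) $\tau(A)\le1/g$, so that every $K$-term SDD with relative error at most $\theta<1$ has $K\kappa\ge(1-\theta)^2gk$.*

*For every constant $g>(1-\epsilon)^{-2}$, distinguishing these cases is NP-hard. For $g=(\log N)^{2-\alpha}$, it cannot be done in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

PROOF. The bound on $K\kappa$ in (N) is Lemma 1, since $\|A\|_F^2=k$.

Given a formula of size $s$, apply Lemmas 5 and 6 and form $W$. Choose an integer $r$, and put $L=\lfloor c\,200^{-t}r\rfloor$ with $c$ a small absolute constant. Take $G$ from Lemma 4 for $\Sigma^r$ and $L$. Let $A$ be the orthogonal projector onto the range of
$$B=(I\otimes G)W^{\otimes r}.$$
Since $B^TB$ is a multiple of $I$, the matrix $A$ is a rational multiple of $BB^T$. Its rank is $k=|\Gamma|^r$. Both $N$ and the construction time are $s^{O(tr)}$.

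Suppose the formula is unsatisfiable. The defect is then at least $c\,12^{-t}$. Lemmas 7 and 3 give $\operatorname{peak}(v)\le4^{-L}\|v\|^2$ on $V^{\otimes r}$. By Lemma 4,
$$\tau(A)\le(98/L)^2. \tag{6}$$

Suppose the formula is satisfiable, and take the basis $y_\omega$ from Lemma 6(a). The $k$ vectors
$$b=B(y_{\omega_1}\otimes\dots\otimes y_{\omega_r})$$
are orthogonal, so $A=\sum_b bb^T/\|b\|^2$. Call a block $(u_1,\dots,u_r)$ *good* if all $r$ equations are satisfied by the $y_\omega$. This condition does not depend on $\omega$, and it fails for a fraction at most $r\eta^t$ of the blocks.

All blocks of $b$ have the same norm. Each good block is, up to sign, a column of $G$. Let $\Pi$ be the diagonal projector that keeps the good blocks. Then $\Pi b$ has entries in $\mathcal S$, and
$$\Pi A\Pi=\sum_b\frac{(\Pi b)(\Pi b)^T}{\|b\|^2}$$
is a $k$-term SDD. Its SDD values are at most one, so it is stable. Its error satisfies
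$$\|A-\Pi A\Pi\|_F^2\le2\|(I-\Pi)A\|_F^2\le2r\eta^t\|A\|_F^2. \tag{7}$$

For constant $g$, take $t=1$. Choose $r$ so that $(L/98)^2\ge g$, and then choose $\eta$ so that $2r\eta\le\epsilon^2$. By (6) and (7), this is a polynomial-time reduction.

For growing $g$, fix an integer $\Lambda$ so large that $(\Lambda/200)^2>(3\Lambda)^{2-\alpha}$. Take
$$t=\lceil\log_2\log_2s\rceil,\qquad r=\Lambda^t,\qquad\eta=1/(2\Lambda).$$
Then $2r\eta^t\to0$. Also $\log N=O((3\Lambda)^t)$, while $L=\Omega((\Lambda/200)^t)$. For large $s$, (6) and (7) give the two cases, and the reduction takes quasi-polynomial time. □

An algorithm that outputs an SDD would distinguish the cases, because its error, length, and stability can be checked. Take $\epsilon=0.01$ and $\theta=0.99$, and adjust $g$ and $\alpha$ to absorb constants. This gives the lower bounds for stable SDDs stated in the abstract. The exponent 2 remains necessary if the output is only required to have $\kappa\le(\log N)^{o(1)}$.

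By Lemma 1, Theorem 3 also makes $\tau$ NP-hard to approximate within any constant. Restricting (1) to 0/1 vectors changes it by a factor of at most four. That version is exactly solvable for nonnegative matrices [Charikar 2000]. Bodwin and Vempala [2019] invoke Charikar's algorithm for signed residuals, but it cannot extend to all signed matrices unless P = NP.

## 5. A SINGLE GREEDY STEP

For one term, a stronger hypothesis removes the loss $\alpha$. The Gap Exponential Time Hypothesis (Gap-ETH) of Dinur [2016] and Manurangsi and Raghavendra [2017] asserts the following for some $c_0,\epsilon_0>0$. No algorithm with running time $O(2^{c_0n})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment falsifies at least $\epsilon_0n$ clauses. By standard linear-size reductions, we may assume that each clause has three distinct variables and each variable occurs $O(1)$ times.

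THEOREM 4. *Under Gap-ETH, no polynomial-time algorithm approximates $\tau(A)$ for $N\times N$ matrices within a factor $o(\log^2N)$. Thus the ratio in Theorem 1 has optimal order for square matrices.*

PROOF. Let $U$ be the set of clauses, and let $\Sigma$ index the seven satisfying assignments of a clause. Impose two kinds of linear equations on $w\in\mathbb R^{U\times\Sigma}$.

(1) The block sums agree across each edge of an expander on $U$.

(2) If two clauses share a variable, their sums over the assignments that make it true agree.

Let $C$ be the coefficient matrix, scaled by a constant so that $\|C\|_2\le1$. Here $D=O(1)$. A satisfying assignment gives a vector $h_*\in\ker C$ whose blocks are coordinate vectors.

Suppose instead that every assignment falsifies $\epsilon_0n$ clauses. Let $h$ be thin, with blocks $a_ue_{\ell(u)}$. Write $h=\bar ah_1+h'$, where $h_1$ has blocks $e_{\ell(u)}$ and $\bar a$ is the mean of the $a_u$. Equations of type (1) give $\|h'\|=O(\|Ch\|)$.

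Give each variable the value that $\ell(u)$ assigns it in the first clause $u$ containing it. Every falsified clause then yields a distinct equation of type (2) violated by $h_1$. Thus
$$c\sqrt n\,|\bar a|\le\|\bar aCh_1\|\le\|Ch\|+\|h'\| .$$
Hence $\|h\|=O(\|Ch\|)$, and Lemma 3 applies with constant $\delta$.

The full tensor power is too large, so we keep only the symmetric tensors in $(\ker C)^{\otimes r}$. Call this space $V_r$. A symmetric tensor has $\binom{7n+r-1}r$ free entries. It lies in $V_r$ exactly when applying $C$ to its first index gives zero. A basis of $V_r$ can therefore be computed in time $\big(2^r\binom{n+r}r\big)^{O(1)}$.

We also compress the list of blocks. Let $\mathcal O$ be the set of sorted tuples in $U^r$, and put $Q=4|\mathcal O|$. For $u\in\mathcal O$, let $p_u$ be the fraction of tuples that are rearrangements of $u$. Define $Jv$ block by block. If $Qp_u\ge1$, write down $\lceil Qp_u\rceil$ copies of $v_u$. Otherwise write down $2^{-j}v_u$ once, where $Qp_u\le4^{-j}<4Qp_u$.

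For symmetric $v$, rearranging $u$ only permutes the entries of $v_u$. So $J$ multiplies both $\|v\|^2$ and $\operatorname{peak}(v)$ by factors between $Qn^{-r}$ and $4Qn^{-r}$. Let $A$ be the projector onto $(I\otimes G)JV_r$, with $L=\lfloor cr\rfloor$. In the unsatisfiable case, Lemmas 3 and 4 give $\tau(A)=O(r^{-2})$.

In the satisfiable case, $Jh_*^{\otimes r}$ has at least $3|\mathcal O|$ blocks of the first kind, each a coordinate vector. The other blocks have total squared norm at most $|\mathcal O|$. Put $b=(I\otimes G)Jh_*^{\otimes r}$, and obtain $x$ by zeroing those other blocks. Then $x$ has entries in $\mathcal S$, and
$$\frac{x^TAx}{\|x\|^2}\ge\frac{(x^Tb)^2}{\|x\|^2\|b\|^2}=\frac{\|x\|^2}{\|b\|^2}\ge\frac34 .$$
Thus $\tau(A)\ge9/16$.

Take $r=\lceil\nu n\rceil$ for a constant $0<\nu<1$. The size of $A$ and its construction time are $2^{O(\nu\log(2/\nu)n)}$. Given a polynomial-time algorithm, choose $\nu$ so small that the total time is $O(2^{c_0n})$. For this $\nu$, the gap is $\Omega(r^2)=\Omega(\log^2N)$. A ratio $o(\log^2N)$ would contradict Gap-ETH. □

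## 6. UNRESTRICTED SDDS

Theorem 3 does not limit SDDs whose terms cancel heavily. For these we have a lower bound only at higher accuracy, and under a cryptographic assumption.

In the learning with errors (LWE) problem [Regev 2009], one must distinguish uniform samples from samples $(a,\ a^Ts+e\bmod q)$. Here $a\in\mathbb Z_q^\lambda$ is uniform, $s$ is a fixed uniform secret, and $e$ is noise. We assume the following subexponential form. For some $0<\gamma<1$, with $q=4^{\lceil\lambda^\gamma\rceil}$ and some efficiently samplable integer noise bounded by $\lambda$, every algorithm running in time polynomial in $q$ has advantage $q^{-\omega(1)}$.

THEOREM 5. *Suppose we are given $k$ and an $n\times n$ matrix that has a $k$-term SDD with relative error at most $n^{-3/2}$. We seek any SDD with relative error at most $1/n$.*

*(a) One with $O(k\log n\log\log n)$ terms can be found in polynomial time.*

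*(b) Under the LWE assumption, no polynomial-time algorithm always finds one with $k\cdot o(\log n/\log\log n)$ terms.*

PROOF. Part (a) is an application of Toom's [1963] multiplication method. Let $T(b)$ be the number of terms used to represent $uv^T$ exactly, for integer vectors with entries below $2^b$ in magnitude. Binary expansion gives $T(b)\le b^2$.

Splitting the entries into $t$ pieces expresses $u$ and $v$ as values of vector polynomials of degree below $t$. By interpolation, $uv^T$ is a linear combination of the outer products of their values at $0,\dots,2t-2$. Hence
$$T(b)\le2t\,T(b'),\qquad b'=\lceil b/t\rceil+\lceil t\log_2(2t)\rceil .$$
With $t=\lfloor\sqrt b/\log b\rfloor$ and $b$ large,
$$\frac{T(b)}{b\log b}\le\Big(1+O\Big(\frac{\log\log b}{\log b}\Big)\Big)\frac{T(b')}{b'\log b'} .$$
The product of these factors is bounded, because $\log b$ decreases geometrically in the recursion. Thus $T(b)=O(b\log b)$. Apply this to the rank-$k$ truncated SVD, with its vectors rounded to $O(\log n)$ bits.

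For (b), let $n=\sqrt q$ and $b=\log_2q$. Consider
$$A=(PS+E)\bmod q\ \in\{0,\dots,q-1\}^{n\times n},$$
where $P\in\mathbb Z_q^{n\times\lambda}$ and $S\in\mathbb Z_q^{\lambda\times n}$ are uniform and $E$ holds independent noise. Replacing one column at a time shows that $A$ is indistinguishable from a uniform matrix in time polynomial in $n$. In particular, $\|A\|_F\ge nq/4$ with probability $1-o(1)$.

Expand $P$ and $S$ in binary, and discard from $PS$ the outer products whose weights are multiples of $q$. What remains is an SDD $M$ with at most $\lambda b^2$ terms, all of weight below $q$. Then $A=M-qZ+E$, where $Z$ has integer entries of magnitude $O(\lambda b^2)$.

Expanding $Z$ column by column takes $O(n\log\lambda)$ terms. Since $\lambda=(\log n)^{O(1)}$, the matrix $M-qZ$ is an SDD with $O(n\log\log n)$ terms. With probability $1-o(1)$, its relative error is at most $4\lambda/q\le n^{-3/2}$.

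Now let $A$ be uniform. There are $3^{2nK}$ choices for the vectors of a $K$-term SDD. For each, the part of the resulting subspace with norm at most $nq$ is covered by $(3n)^K$ balls of radius $q$. Relative error at most $1/n$ forces $A$ into one of the concentric balls of radius $2q$. By a volume estimate, each such ball contains at most $(C_1n)^{n^2}$ integer matrices, with $C_1$ absolute. The probability is therefore at most
$$3^{2nK}(3n)^K(C_1/n)^{n^2},$$
which tends to zero for $K\le\frac14n\log_3n$. An algorithm as in (b) would distinguish the two distributions. □

## 7. CONCLUSIONS

Unless NP has quasi-polynomial algorithms, the worst-case price of computing a stable SDD efficiently is a factor $(\log N)^{2-o(1)}$ in storage. No choice of starting vectors or inner iteration can lower this exponent. The result concerns worst-case matrices and is consistent with the good behavior of the greedy method in experiments.

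Two questions remain open. We do not know whether the loss $\alpha$ in Theorem 3 can be removed, as it can for one term under Gap-ETH. We also have no lower bound at constant accuracy for SDDs with arbitrarily large $\kappa$.
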